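# A Sharp Limit on Total Misalignment in Balanced Networks with Many Random Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Landau and Sompolinsky found that a balanced network of $N$ neurons with finite-rank structure places a fraction $\mu=N^{-1}\sum_k(s_k^{-2}-1)$ of its variance in the balance subspace, where $s_k$ are the singular values of the alignment matrix. With many modes this "fraction" can exceed one, even when every $s_k\gg N^{-1/2}$. We ask how much total misalignment balance can bear. We treat tanh-like networks started from rest, with $1\ll D\ll N$ randomly oriented modes that share a loop gain $b$ and each contribute $O(1/D)$ to $\mu$. The limit is set by the spread of single-neuron gains, through the threshold $\mu\operatorname{Var}\phi'=(\mathbb E\phi')^2$. On bounded time intervals where the mean-field trajectory stays below this threshold, we prove that the network remains balanced when $b\to\infty$ at any rate, and that the fraction is $\mu/(1+\mu)$. Conversely, for every fixed $b$, activity cannot pass the threshold by a fixed margin without violating the balance equations by an amount independent of $b$. Explicit limits on the drive, the disorder and the number of modes follow.

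## Introduction

In a balanced network, recurrent feedback cancels a large external input, and this cancellation fixes the population rates [1]. Random connectivity can sustain chaotic activity in the directions left unconstrained [2, 3]. Structured connectivity can then collect this activity into coherent fluctuations [4, 5].

Landau and Sompolinsky [6] described this effect for a strong structure of finite rank $D$. They introduced the alignment matrix $\hat V$ between its left and right singular vectors, and obtained the covariance of the rates in its column space, the balance subspace:

$$\hat C(\tau)=\frac{C(\tau)}{N}\Big[(\hat V\hat V^T)^{-1}-I\Big].\tag{1}$$

Here $C$ is the single-neuron autocorrelation. Their theory ends when a singular value $s_k$ of $\hat V$ falls to order $N^{-1/2}$.

Equation (1) suggests a second, collective way for it to end. Its trace is $\mu C(\tau)$, with $\mu=N^{-1}\sum_k(s_k^{-2}-1)$. A subspace cannot hold more variance than the whole network, so the formula cannot extend to $\mu>1$. Yet many modes with $s_k\sim\sqrt{D/N}\gg N^{-1/2}$ reach such values. Does balance fail there, or only the formula?

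For randomly oriented modes with a common loop gain, we show that the formula changes first: $N$ is replaced by $N(1+\mu)$. Balance lasts until $\mu$ times the squared coefficient of variation of the neuronal gains reaches one. No fixed loop gain, however large, carries a balanced trajectory past that point. The proofs concern the nonlinear network in continuous time and assume no mean-field closure.

Section I defines the model and Section II gives its mean-field limit. Section III contains the fluctuation law and the threshold. Section IV works out two examples. The proofs are in the Appendix.

# Results

## I. Model

We use the inner product $\mathbf a^T\mathbf a'/N$ on $\mathbb R^N$ and the standard one on $\mathbb R^D$. A star denotes the adjoint, so $U^*=U^T/N$ for an $N\times D$ matrix $U$. Following [6], the dynamics are

$$\dot{\mathbf h}=-\mathbf h+(M+J)\mathbf r+b\,m(t)U\mathbf e,\qquad \mathbf r=\phi(\mathbf h),\qquad M=\frac1{\sqrt N}U\Sigma V^T.\tag{2}$$

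The $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables, and $\mathbf e\in\mathbb R^D$ is a deterministic unit vector. The network starts at $\mathbf h(0)=0$. The drive amplitude $m$ is $C^1$, with $m(0)=0$.

The columns of the $N\times D$ matrices $U$ and $W$ form a uniformly random orthonormal $2D$-frame, independent of $J$. For deterministic $S=\operatorname{diag}(s_k)$ with $0<s_k\le1$, set

$$V=-US-W\sqrt{I-S^2},\qquad \Sigma=\frac b{\sqrt N}S^{-1}.$$

Then $\hat V=U^*V=-S$, and

$$M=-b\,U(U^*+TW^*),\qquad T=\big[(\hat V\hat V^T)^{-1}-I\big]^{1/2}.\tag{3}$$

All nonzero eigenvalues of $M$ equal $-b$. This loop gain measures the tightness of balance, as in [7]. As $N\to\infty$ we assume

$$D\to\infty,\qquad \frac DN\to0,\qquad \frac{\operatorname{Tr}T^2}N\to\mu\in(0,\infty),\qquad \|T\|^2\le\kappa\frac ND\tag{4}$$

for a constant $\kappa$. We call $\mu$ the *total misalignment*. For equal $s_k$, the scaling $\Sigma\asymp I$ of [6] corresponds to $b\asymp\sqrt D$.

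The transfer function $\phi$ is odd, smooth and bounded, with bounded derivatives. We assume $\phi'=e^{-\ell}$ with $\ell(0)=0$. For $h>0$, we require that $\ell'(h)$ be positive and nondecreasing and that $\ell'(h)/h$ be nonincreasing. This includes $\tanh$, for which $\ell'=2\tanh$.

For a centered Gaussian $h$ of variance $\Delta$, write

$$\chi(\Delta)=\mathbb E\phi'(h),\qquad \nu(\Delta)=\operatorname{Var}\phi'(h),\qquad Q(\Delta)=\mathbb E\phi(h)^2 .$$

The ratio $\nu/\chi^2$ increases strictly from $0$ to $\infty$ (Appendix A). There is therefore a unique $\Delta_*$ with

$$\mu\,\nu(\Delta_*)=\chi(\Delta_*)^2.\tag{5}$$

The assumptions of this section hold in all statements below.

## II. Balance Subspace Decomposition and the Mean-Field Limit

### A. The balance residual

Let $\hat{\mathbf r}=U^*\mathbf r$ be the rates in the balance subspace. The residual of the balance equations is

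$$\mathbf F=\hat{\mathbf r}+TW^*\mathbf r-m\mathbf e .$$

Structured and external inputs sum to $-bU\mathbf F$. We have exactly $\mathbf h=U\mathbf x+\mathbf y$, where

$$\dot{\mathbf x}=-\mathbf x-b\mathbf F,\qquad \dot{\mathbf y}=-\mathbf y+J\mathbf r,\qquad \mathbf x(0)=0,\quad\mathbf y(0)=0.\tag{6}$$

### B. Mean-field dynamics

As in other infinite-width limits [8], we represent the large Gaussian matrices by isometries. Let $\mathcal X$ and $\mathcal Y$ be independent, separable, infinite-dimensional Hilbert spaces of centered Gaussian variables. Let $L^2$ be the space of square-integrable functions of these variables. Choose a unit vector $e\in\mathcal X$ and linear isometries

$$\mathcal J:L^2\to\mathcal Y,\qquad \mathcal W:L^2\to\mathcal X\cap e^\perp .$$

For $x\in\mathcal X$ and $y\in\mathcal Y$, put $h=x+y$, $r=\phi(h)$ and $\Delta=\|h\|^2$. The projection of $r$ on $\mathcal X$ is $\chi x$. Define

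$$p=r-\chi x,\qquad F=\chi x+\sqrt\mu\,\mathcal Wp-me.\tag{7}$$

The mean-field equations are

$$\dot x=-x-bF,\qquad \dot y=-y+g\mathcal Jr,\qquad x(0)=y(0)=0.\tag{8}$$

Their right-hand sides are globally Lipschitz, so they have a unique solution.

**Proposition 1.** *Fix $b>0$. The quantities $\langle\mathbf h(t),\mathbf h(s)\rangle$, $\langle\mathbf r(t),\mathbf r(s)\rangle$ and $\|\mathbf F(t)\|$ converge in probability to their counterparts for (8), uniformly on bounded time intervals.*

The main difficulty is that $\|TW^*\|$ diverges like $\sqrt{N/D}$, so the usual Lipschitz estimates give nothing. We show that this operator remains bounded on the deviations that the dynamics can actually reach.

## III. Total Misalignment Saturates Fluctuations and Limits Balance

### A. Below the threshold

The *balanced mean-field equations* are (8) with the equation for $\dot x$ replaced by $F=0$.

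**Theorem 2.** *The balanced mean-field equations have a unique maximal continuous solution with $\Delta<\Delta_*$. It is defined on an interval $[0,t_*)$ with $t_*>0$. If $t_*<\infty$, then $\limsup_{t\uparrow t_*}\Delta(t)=\Delta_*$.*

*Let $b=b_N\to\infty$ at any rate, and fix $\bar t<t_*$. The following hold in probability, uniformly for $t,s\le\bar t$.*

*(i) $\|\mathbf F(t)\|\to0$.*

*(ii) The correlations of $\mathbf h$ and $\mathbf r$ converge to $\Delta(t,s)=\langle h(t),h(s)\rangle$ and $C(t,s)=\langle r(t),r(s)\rangle$.*

*(iii) Put $\delta\hat{\mathbf r}=\hat{\mathbf r}-m\mathbf e$. For any deterministic $D\times D$ matrices $\Omega$ of bounded norm,*

$$\delta\hat{\mathbf r}(t)^T\Omega\,\delta\hat{\mathbf r}(s)=\frac{C(t,s)-m(t)m(s)}{N(1+\mu)}\operatorname{Tr}\Big(\Omega\big[(\hat V\hat V^T)^{-1}-I\big]\Big)+o(1).\tag{9}$$

The spatial structure in (1) thus survives, while the amplitude saturates. With $\Omega=I$, the balance subspace holds a fraction $\mu/(1+\mu)$ of the squared deviation of $\mathbf r$ from $mU\mathbf e$. This deviation includes any static part.

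The fluctuations also act back on the activity that generates them. Write $\Delta_\perp(t,s)=\langle y(t),y(s)\rangle$. Taking inner products in (7) and (8) gives

$$\Delta(t,s)=\Delta_\perp(t,s)+\frac{\mu C(t,s)+m(t)m(s)}{(1+\mu)\chi(t)\chi(s)},\qquad (1+\partial_t)(1+\partial_s)\Delta_\perp=g^2C.\tag{10}$$

Here $\chi(t)=\chi(\Delta(t,t))$. Near rest and without drive, (10) linearizes to the theory of [2] with $g$ replaced by $g\sqrt{1+\mu}$.

### B. Above the threshold

The threshold shows up in the speed of the fluctuations. Consider an instant at which $m$ and $\Delta(t,t)$ have zero derivative. Applying $\partial_t\partial_s$ to the first equation in (10) gives

$$\Big(1-\frac{\mu\nu}{\chi^2}\Big)\|\dot h\|^2=(1+\mu)\|\dot y\|^2.\tag{11}$$

Near $\Delta_*$, cancelling a slow microscopic change requires a very fast response. The next theorem shows that no balanced trajectory gets past this point.

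**Theorem 3.** *Let $\Delta_1>\Delta_*$. There is $\eta>0$, depending only on $\phi$, $\mu$ and $\Delta_1$, such that for every $g$, $m$, $\bar t<\infty$ and every fixed $b>0$,*

$$\mathbb P\Big(\sup_{t\le\bar t}\|\mathbf h(t)\|^2\ge\Delta_1\ \text{ and }\ \sup_{t\le\bar t}\|\mathbf F(t)\|\le\eta\Big)\longrightarrow0 .$$

Passing the threshold therefore requires an uncancelled input of order $b$.

### C. Limits on drive and disorder

We say that balance *persists* if $t_*=\infty$. We say that it *fails* if there are $\bar t$ and $\eta>0$ such that $\mathbb P(\sup_{t\le\bar t}\|\mathbf F\|\ge\eta)\to1$ for every fixed $b$. Let $\chi_*$ and $Q_*$ be the values at $\Delta_*$, and define

$$m_*^2=(1+\mu)\chi_*^2\Delta_*-\mu Q_*>0 .$$

**Corollary 4.**

*(i) Balance persists if $\sup_t m(t)^2+(1+\mu)g^2\chi_*^2Q_*<m_*^2$.*

*(ii) Balance fails if $|m(t)|>m_*$ at some time.*

*(iii) Suppose $m\ge0$ and $m\not\equiv0$. Balance fails if $(1+\mu)g^2\chi_*^2>1$. Whenever it persists, $(1+\mu)g^2\chi(\sup_t\Delta(t))^2\le1$.*

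For $g=0$, parts (i) and (ii) identify $m_*$ as the exact dynamic range. The last assertion shows that, when $g\sqrt{1+\mu}>1$, an arbitrarily weak pulse grows into activity of order one.

## IV. Examples

### A. The number of modes a tanh network can balance

Take $\phi=\tanh$ and equal alignments $s_k=s$, so that $\mu=\lim D/(Ns^2)$. For large $\Delta$ we have $\chi^2\Delta\to2/\pi$, $\mathbb E\phi'^2\sim2\chi/3$ and $Q\to1$. Hence $\chi_*\sim2\mu/3$ and $m_*^2\to2/\pi$ as $\mu\to0$.

Consider a weak nonnegative pulse, and let $g$ be large, with $N\to\infty$ taken first. Corollary 4 gives persistence for $g\mu<\frac32\sqrt{2/\pi}$ and failure for $g\mu>\frac32$, to leading order. The number of modes that can be balanced thus lies between

$$1.19\,\frac{Ns^2}g\qquad\text{and}\qquad1.5\,\frac{Ns^2}g .$$

### B. An explicit threshold

Take the error function with $\phi'(h)=e^{-h^2/2}$. Then $\chi=(1+\Delta)^{-1/2}$, $\mathbb E\phi'^2=(1+2\Delta)^{-1/2}$ and $Q=\arcsin\frac\Delta{1+\Delta}$. Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=\mu/(1+\mu)$. We obtain

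$$\Delta_*=\frac{\sin\vartheta}{1-\sin\vartheta},\qquad m_*^2=\frac{\sin\vartheta-\vartheta\cos\vartheta}{1-\cos\vartheta}.$$

At $\mu=1$, extrapolating (1) would put all the variance in the balance subspace. The true fraction is one half. Here $\Delta_*=3+2\sqrt3$ and $m_*^2=\sqrt3-\pi/3$. Weak nonnegative pulses are amplified for $g>1/\sqrt2$. Balance persists for $g<1.56$ and fails for $g>1.94$.

## V. Discussion

The instability requires neurons with different gains. With equal gains, feedback delivered along $U$ would be invisible to the readout $W^*$. Unequal gains scatter part of each correction into that readout, which calls for a further correction. Each round multiplies the mean square of a typical error by $\mu\nu/\chi^2$.

The results have several limits. Theorem 2 allows any divergence of $b_N$, but Theorem 3 takes $N\to\infty$ at fixed $b$. It does not establish failure at the particular scaling $b\asymp\sqrt D$. The threshold is sharp in $\Delta$, whereas Corollary 4 leaves a gap in $g$. We have not proved convergence to a stationary state or positivity of a Lyapunov exponent. Unequal loop gains and nonrandom modes are not covered.

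### Relationship to Previous Work

The decomposition and the alignment matrix come from [6]. Wan and Rosenbaum [9] related small singular values of that matrix to low-dimensional responses, for linearized dynamics at finite rank. Clark et al. [10] used path integrals to study extensively many random modes, including left-right overlaps. The present results concern the singular limit in which the feedback enforces a growing number of constraints.

The closest analogue of (5) is ecological. Blumenthal, Rocks and Mehta [11] showed by the cavity method that a consumer-resource equilibrium loses stability when reciprocity falls below the square root of the species-packing ratio. This is the same scale as $s\sim\sqrt{D/N}$. Condition (5) also resembles the fixed-point criterion $g^2\mathbb E\phi'^2=1$ [3]. Here the condition governs time-dependent trajectories, and it comes with an obstruction to balance itself.

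MacLaurin and Vilanova [12] proved limit theorems for balanced networks up to their exit from a stable balanced manifold. Theorem 2 has the same form. Their models have finitely many balanced directions and dynamical noise, whereas ours has a diverging number of directions and quenched disorder. We use Gaussian conditioning [13] and time discretization as in [14]. The additional estimates in Appendices D to F make the discretization error uniform in $N/D$ and $b_N$.

### Conclusion

In the regime studied here, the alignment matrix enters the mean-field dynamics only through $\mu$. This one number fixes the share of variance in the balance subspace and the gain heterogeneity that balance can tolerate.

# Appendix

The letter $c$ denotes positive constants that may change from line to line. Primes on $\chi$ and $Q$ denote derivatives in $\Delta$.

## Appendix A - Properties of the Transfer Function

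**Lemma A.** *The function $\chi$ is strictly decreasing, $Q$ is increasing, and $\nu/\chi^2$ increases strictly from $0$ to $\infty$. For $0\le q\le\Delta$ and standard Gaussian $z$,*

$$\lambda(q,\Delta):=(1+\mu)(\chi+2q\chi')-\frac{\mu Q'}\chi\ \ge\ \mathbb E\big[z^2\phi'(\sqrt\Delta z)\big]\Big(1-\frac{\mu\nu}{\chi^2}\Big).\tag{A1}$$

*Proof.* By continuity we may take $\Delta>0$. The identity $\partial_\Delta\mathbb Ef(h)=\mathbb E[hf'(h)]/(2\Delta)$ gives the claims on $\chi$ and $Q$. Let $\mathbb E_k$ be expectation under the Gaussian law reweighted by $\phi'^k$. Then

$$\Delta\,\partial_\Delta\log\frac{\mathbb E\phi'^2}{\chi^2}=\mathbb E_1[h\ell']-\mathbb E_2[h\ell']>0,$$

because $h\ell'$ increases and $\phi'$ decreases strictly with $|h|$. Both $\chi$ and $\mathbb E\phi'^2$ have order $\Delta^{-1/2}$ at infinity, so the ratio diverges.

Write the density for $\mathbb E_1$ as $n(h^2)$. Since $\ell'(h)/h$ is nonincreasing, $n$ is log-convex. Thus

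$$\tau(h)=\frac1{n(h^2)}\int_{|h|}^\infty u\,n(u^2)\,du=\frac12\int_0^\infty\frac{n(h^2+w)}{n(h^2)}\,dw$$

is nondecreasing in $|h|$. Integration by parts and Chebyshev's covariance inequality give

$$\mathbb E_1[h\phi]=\mathbb E_1[\tau\phi']\le\mathbb E_1\tau\;\mathbb E_1\phi'=\mathbb E_1h^2\;\mathbb E_1\phi'.$$

Equivalently, $Q'/\chi\le(1+\nu/\chi^2)\,\mathbb E[z^2\phi']$. Also $\chi+2q\chi'\ge\chi+2\Delta\chi'=\mathbb E[z^2\phi']$. These two bounds give (A1). ∎

## Appendix B - The Balanced Mean-Field Solution

The $L^4$ and $L^2$ norms are equivalent on Gaussian variables. Hence $F$ is continuously differentiable, with bounded Lipschitz derivative. Let $\Pi_{\mathcal X}$ be the projection on $\mathcal X$. For $v\in\mathcal X$, Gaussian integration by parts gives

$$\Pi_{\mathcal X}f(h)=(\mathbb Ef')\,x,\qquad \Pi_{\mathcal X}(f(h)v)=(\mathbb Ef)\,v+(\mathbb Ef'')\langle x,v\rangle x.\tag{B1}$$

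Set $\mathcal Bv=(I-\Pi_{\mathcal X})(\phi'(h)v)$ and $q=\|x\|^2$. The derivative $\mathcal A=\partial_xF$ is

$$\mathcal Av=\chi v+2\chi'\langle x,v\rangle x+\sqrt\mu\,\mathcal W\mathcal Bv .$$

Applying (B1) to $\phi'$, $\phi'^2$ and $\phi\phi'$ yields

$$\|\mathcal Bv\|^2=\nu\|v\|^2+\beta\langle x,v\rangle^2,\qquad \langle p,\mathcal Bv\rangle=(Q'-\chi^2-2q\chi\chi')\langle x,v\rangle,\tag{B2}$$

where $\beta=\mathbb E(\phi'^2)''-4\chi\chi'-4q\chi'^2$.

Fix $\Delta_0<\Delta_*$ and consider states with $F=0$ and $\Delta\le\Delta_0$. The first identity in (B2) gives

$$\langle v,\mathcal Av\rangle\ge(\chi-\sqrt{\mu\nu})\|v\|^2-c\|v\|\,|\langle x,v\rangle|.\tag{B3}$$

The second, combined with $\chi x=me-\sqrt\mu\,\mathcal Wp$, gives

$$\langle x,\mathcal Av\rangle=\lambda(q,\Delta)\langle x,v\rangle.\tag{B4}$$

By Lemma A, both $\chi-\sqrt{\mu\nu}$ and $\lambda$ are bounded below by positive constants. Put $Gv=v+\Lambda\langle x,v\rangle x$. For a sufficiently large constant $\Lambda$, Young's inequality gives

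$$\langle Gv,\mathcal Av\rangle\ge\|v\|^2/c.\tag{B5}$$

By the Lax-Milgram lemma, $\mathcal A^{-1}$ exists and is uniformly bounded on these states.

The implicit function theorem now expresses $x$ locally as a $C^1$ function of $(y,m)$. This gives local existence and uniqueness of the balanced solution. On a bounded interval with $\Delta\le\Delta_0$ its velocity is bounded, so it extends beyond that interval. This proves the first paragraph of Theorem 2.

We also need convergence of the solution $(x_b,y_b)$ of (8) to the balanced solution on $[0,\bar t]$. Put $v=x_b-x$, $u=y_b-y$ and $E=\langle G(t)v,v\rangle$. While $\|v\|\le1$,

$$\dot v=-b\big[\mathcal Av+O(\|v\|^2+\|u\|)\big]+O(1),\qquad \|\dot u\|\le c(\|u\|+\|v\|).$$

The operator $G(t)$ is Lipschitz in time. While $\|v\|$ is below a small constant, (B5) therefore gives

$$\dot E\le-bE/c+cb\,(\|u\|^2+b^{-2}).$$

Thus $\|v(t)\|\le c(b^{-1}+\sup_{s\le t}\|u(s)\|)$. Gronwall's inequality yields

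$$\sup_{t\le\bar t}(\|u\|+\|v\|)\le c/b.\tag{B6}$$

For large $b$ this also shows that $\|v\|$ never reaches the small constant.

## Appendix C - A Discrete Approximation of the Network

In Appendices C to F, $o(1)$ denotes a scalar, vector or operator whose norm tends to zero in probability as $N\to\infty$. Inequalities hold with probability tending to one. We use standard Gaussian comparison and concentration inequalities [15].

### C1 - Construction

Let $Z,Z'$ be independent $N\times D$ matrices with standard Gaussian entries. We realize the frame as

$$U=Z(Z^*Z)^{-1/2},\qquad W=P_\perp Z'R,\qquad P_\perp=I-UU^*,\qquad R=(Z'^*P_\perp Z')^{-1/2}.$$

Since $D/N\to0$, we have $U=Z+o(1)$ and $R=I+o(1)$. With $\Theta=\sqrt{D/N}\,T$ and $\Gamma=Z'^T/\sqrt{ND}$,

$$TW^*=\Theta R\,\Gamma P_\perp,\qquad \|\Theta\|^2\le\kappa,\qquad \operatorname{Tr}\Theta^2/D\to\mu .$$

Fix a gain $b_0$ and a step $\delta=\bar t/n$. Let $(x_j,y_j)$ be the Euler scheme for (8) with gain $b_0$, at times $t_j=j\delta$. Write $\chi_j=\chi(\|h_j\|^2)$ and $m_j=m(t_j)$. Starting from zero, define for $j\le n$

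$$\mathbf h_j=\mathbf y_j+Z\mathbf x_j,\qquad \mathbf r_j=\phi(\mathbf h_j),\qquad \mathbf p_j=\mathbf r_j-\chi_jZ\mathbf x_j,$$

$$\mathbf y_{j+1}=(1-\delta)\mathbf y_j+\delta J\mathbf r_j,\qquad \mathbf x_{j+1}=(1-\delta)\mathbf x_j-\delta b_0(\chi_j\mathbf x_j+\Theta\Gamma\mathbf p_j-m_j\mathbf e).$$

This recursion applies $J$, $Z$ and $\Gamma$ to finitely many vectors and never uses their transposes. For each matrix, orthonormalize its successive arguments, adding an arbitrary new direction if an argument is linearly dependent on earlier ones.

Each new direction is determined by earlier outputs. Successive Gaussian conditioning therefore shows that the images of these directions are independent, with laws $\mathcal N(0,g^2I_N)$, $\mathcal N(0,I_N)$ and $\mathcal N(0,I_D/D)$ respectively. Given these images, the matrices on the orthogonal complements retain their original independent Gaussian laws.

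Let $\Pi$ project on the directions used for $\Gamma$, and put $K=\Theta\Gamma\Pi$. For deterministic $\Omega$ of bounded norm, the law of large numbers gives

$$\|\Gamma\Pi\|=1+o(1),\qquad K^*\mathbf e=o(1),\qquad K^*\Omega K=\frac{\operatorname{Tr}(\Omega T^2)}N\,\Pi+o(1).\tag{C1}$$

The law of large numbers also applies to the coordinates of the images under $J$ and $Z$, uniformly over linear combinations with bounded coefficients. Thus the coordinates of $(J\mathbf r_i)$ and $(Z\mathbf x_i)$ are asymptotically distributed as independent Gaussian families. Their covariances are $g^2\langle\mathbf r_i,\mathbf r_j\rangle$ and $\langle\mathbf x_i,\mathbf x_j\rangle$.

These rules and (C1) are exactly the rules obeyed by $g\mathcal J$ and $\sqrt\mu\,\mathcal W$. By induction on $j$, the empirical law of the coordinates of $(Z\mathbf x_j,\mathbf y_j)_{j\le n}$ converges, with all moments, to the law of $(x_j,y_j)_{j\le n}$. The inner products among $\mathbf x_j$, $K\mathbf p_j$ and $\mathbf e$ converge likewise.

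We next transfer (B1). For bounded smooth $f$ with bounded derivatives,

$$\begin{aligned}U^*f(\mathbf h_j)&=\mathbb Ef'(h_j)\,\mathbf x_j+o(1),\\ U^*\operatorname{diag}(f(\mathbf h_j))U&=\mathbb Ef(h_j)\,I+\mathbb Ef''(h_j)\,\mathbf x_j\mathbf x_j^T+o(1).\end{aligned}\tag{C2}$$

To see this, replace $U$ by $Z$. On the directions used for $Z$, both statements follow from the law of large numbers and integration by parts.

On the complement, $Z$ is conditionally independent of $\mathbf h_j$. Its contribution to the first line, and the off-diagonal block in the second, have norm $O(\sqrt{D/N})$. The remaining block is a weighted sample covariance with bounded weights. Bernstein's inequality and a net of the sphere put it within $O(\sqrt{D/N})$ of its conditional mean. This proves (C2).

From now on, replace $\mathbf y_j$ by $\mathbf h_j-U\mathbf x_j$. This changes it, and its recursion, by $o(1)$.

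### C2 - Sets on which the readout is bounded

For a bounded subset $\mathsf A$ of a Euclidean space, define its *size* by

$$[\mathsf A]=\sup_{a\in\mathsf A}\|a\|+D^{-1/2}\,\mathbb E_\gamma\sup_{a\in\mathsf A\cup\{0\}}\langle\gamma,a\rangle,$$

where $\gamma$ is standard Gaussian for the given inner product. Size has the following properties.

- It is subadditive under sums of sets, and unchanged on taking the closed convex hull with $0$.
- A ball of radius $d$ about $0$ in $\mathbb R^D$, or a single vector of norm $d$, has size at most $2d$.
- A map that fixes $0$ and is $L$-Lipschitz on $\mathsf A\cup\{0\}$ multiplies size by at most $L$. This is the Sudakov-Fernique inequality.

Let $\mathcal F$ be generated by $J$, $Z$ and the outputs of $\Gamma$ in the recursion. For an $\mathcal F$-measurable set $\mathsf A\subset\mathbb R^N$,

$$\sup_{a\in\mathsf A}\|\Gamma a\|\le c[\mathsf A],\qquad \sup_{a\in\mathsf A}\|(U^*+TW^*)a\|\le c[\mathsf A].\tag{C3}$$

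Indeed, $\Gamma\Pi$ is bounded by (C1). Given $\mathcal F$, Chevet's inequality bounds the mean of $\sup_{\mathsf A}\|\Gamma(I-\Pi)a\|$ by $[\mathsf A]$. By Gaussian concentration, this supremum exceeds $2[\mathsf A]$ with probability at most $e^{-D/2}$. The second bound follows by applying the first to $P_\perp\mathsf A$. The constants do not depend on $n$ or $b_0$.

By (C2), $P_\perp\mathbf r_j=\mathbf p_j+o(1)$. Applying (C3) to the difference shows that the true residual at $(\mathbf h_j,m_j)$ is

$$\mathbf F_j=\chi_j\mathbf x_j+K\mathbf p_j-m_j\mathbf e+o(1).\tag{C4}$$

## Appendix D - Reachable Deviations and Proof of Proposition 1

Take a large constant $a\ge1$, and then $\delta\le\varepsilon\le1/a$. Put $d_j=a\varepsilon e^{at_j}$ and $I_j=[t_j,t_{j+1})\cap[0,\bar t]$. Then

$$\varepsilon+\delta\sum_{i\le j}d_i\le3d_j/a.\tag{D1}$$

Call a measurable path $\mathbf x(\cdot)$ *admissible* if $\|\mathbf x(t)-\mathbf x_j\|\le d_j$ on each $I_j$. For each admissible path, solve

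$$\dot{\mathbf y}=-\mathbf y+J\mathbf r,\qquad \mathbf r=\phi(\mathbf y+U\mathbf x),\qquad \mathbf y(0)=0.$$

Let $\mathsf Y_j$ and $\mathsf R_j$ be the sets of all resulting values of $\mathbf y(t)-\mathbf y_j$ and $\mathbf r(t)-\mathbf r_j$ with $t\in I_j$. These sets are $\mathcal F$-measurable, although the true trajectory need not be.

Since $\phi$ is 1-Lipschitz, $[\mathsf R_j]\le[\mathsf Y_j]+2d_j$. For $t\in I_j$,

$$\mathbf y(t)-\mathbf y_j=\sum_{i\le j}\int_{I_i\cap[0,t]}\big[-(\mathbf y-\mathbf y_i)+J(\mathbf r-\mathbf r_i)\big]ds+(t-t_j)(-\mathbf y_j+J\mathbf r_j)+o(1).$$

The last error does not depend on the path. Since $\|J\|$ and $\|\mathbf y_j\|$ are bounded, the properties of size give

$$[\mathsf Y_j]\le c\delta+c\delta\sum_{i\le j}([\mathsf Y_i]+d_i).$$

For small $\delta$, the discrete Gronwall inequality and (D1) yield

$$[\mathsf Y_j]\le cd_j/a,\qquad [\mathsf R_j]\le cd_j.\tag{D2}$$

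Here $c$ is independent of $a$, $\varepsilon$, $\delta$ and $b_0$. As long as the true trajectory is admissible, (C3) implies

$$\|\mathbf h(t)-\mathbf h_j\|+\|\mathbf F(t)-\mathbf F_j\|\le cd_j\qquad(t\in I_j).\tag{D3}$$

*Proof of Proposition 1.* Take $b_0=b$ and $\varepsilon=\delta$. Subtract the recursion for $\mathbf x_j$ from the integral form of (6), using (C4) and (D3). Up to and including a first exit from admissibility,

$$\|\mathbf x(t)-\mathbf x_j\|\le c_b\Big(\delta+\delta\sum_{i\le j}d_i\Big)\le3c_bd_j/a .$$

For $a>6c_b$ no exit can occur, so (D3) holds throughout. Let $N\to\infty$ and then $\delta\to0$. We have $d_n\to0$, and the Euler scheme converges to the solution of (8). ∎

## Appendix E - Stability of the Fast Feedback

Fix $\bar t<t_*$ and a small $\varepsilon$. By (B6), we can choose $b_0$, and then $\delta\le\varepsilon$, so that the Euler scheme stays within $\varepsilon$ of the balanced solution. Its variances are then at most some fixed $\Delta_0<\Delta_*$, and

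$$\|\mathbf F_j\|\le c\varepsilon\quad(j\le n),\qquad \|\mathbf x_{j+1}-\mathbf x_j\|\le c\varepsilon\quad(j<n).\tag{E1}$$

Put $\Phi_j=\operatorname{diag}\phi'(\mathbf h_j)$. The Jacobian of $\mathbf F$ in $\mathbf x$ is $A_j=(U^*+TW^*)\Phi_jU$.

**Lemma E.** *For small $\varepsilon$, we have $\|e^{-\tau A_j}\|\le ce^{-\tau/c}$ for all $\tau\ge0$ and $j\le n$. The constant is independent of $\varepsilon$, $\delta$ and $b_0$.*

### E1 - Two random matrix estimates

Let $Z_D$ be a $D\times D$ matrix with independent $\mathcal N(0,1/D)$ entries, and put $X=\Theta Z_D$. For fixed $k\ge1$ and deterministic projections $P$ of bounded rank, we claim

$$\|X^k\|\le(k+1)\sqrt{\kappa/\mu}\;\mu^{k/2}+o(1),\qquad PX^kP=o(1).\tag{E2}$$

We use the theorem of Bai and Yin [16] that $\limsup_D\|Z_D^k\|\le k+1$ almost surely.

Put $D'=\lceil\operatorname{Tr}\Theta^2/\kappa\rceil\le D$, and expand $\mathbb E\operatorname{Tr}(X^k(X^k)^T)^l$ by Wick's formula. Each pairing partitions the summation indices into classes. Its contribution is $D^{-kl}\prod_f\operatorname{Tr}\Theta^{2n_f}$, where $n_f$ counts the pairs whose row index is in class $f$. Thus $\sum_fn_f=kl$.

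Only $l$ index positions are never row indices, so at most $l$ classes have $n_f=0$. For the other classes, $\operatorname{Tr}\Theta^{2n_f}\le\kappa^{n_f}D'$. Comparing term by term with the expansion for $Z_{D'}$ gives

$$\mathbb E\|X^k\|^{2l}\le\Big(\frac{\kappa D'}D\Big)^{kl}\Big(\frac D{D'}\Big)^lD'\;\mathbb E\|Z_{D'}^k\|^{2l}.$$

Take $l=\lceil\log^2D\rceil$. As a function of standard Gaussian entries, $\|Z_{D'}^k\|$ has gradient at most $k\|Z_{D'}\|^{k-1}/\sqrt{D'}$. The Gaussian Poincaré inequality in $L^{2l}$ therefore bounds its fluctuation by $O(\sqrt{l/D})$. By Bai-Yin, its $L^{2l}$ norm is at most $k+1+o(1)$. Markov's inequality proves the first claim.

For unit vectors $u,v$, the Poincaré inequality gives $\operatorname{Var}(u^TX^kv)=O(1/D)$. Integration by parts in the first factor writes the mean as $D^{-1}$ times a sum of $k-1$ bounded expectations. This proves the second claim.

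### E2 - Proof of Lemma E

Drop the index $j$ and put $B=P_\perp\Phi U$. By (C3), $\|\Gamma B\|\le c$ and $\|A\|\le c$. By (C2),

$$A=A_0+\Theta\Gamma(I-\Pi)B+o(1),\qquad A_0=\chi I+2\chi'\mathbf x\mathbf x^T+KB .$$

Equation (C2) also gives both identities (B2) for $B$, $\mathbf p$ and $\mathbf x$, up to $o(1)$. Equations (C1), (C4) and (E1) give

$$K^*K=\mu\Pi+o(1),\qquad \chi K^*\mathbf x=-\mu\mathbf p+O(\varepsilon).$$

Hence $A_0$ satisfies (B3) and (B4) on unit vectors, up to $O(\varepsilon)$. For small $\varepsilon$ it satisfies (B5), and so

$$\|(\zeta+A_0)^{-1}\|\le c\qquad(\operatorname{Re}\zeta\ge0).\tag{E3}$$

Given $\mathcal F$, the matrix $\Theta\Gamma(I-\Pi)B$ has the law of $XH$, where $H=(B^*(I-\Pi)B)^{1/2}$. Let $P$ project on the span of $\mathbf x$ and the ranges of $K$ and $B^*\Pi$. Its rank is bounded as $N\to\infty$. Then

$$A_0=\chi I+L,\qquad H=\sqrt\nu\,I+H_1+o(1),$$

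where $L=PLP$ and $H_1=PH_1P$ are $\mathcal F$-measurable with norm at most $c$.

Put $w=\zeta+\chi$, so that $|w|\ge\chi$. The ratio $\sqrt{\mu\nu}/\chi$ is bounded below one. By (E2), there is a fixed $k$ with $\|(\sqrt\nu X/\chi)^k\|\le1/2$. The Neumann series for $\mathcal G=(w+\sqrt\nu X)^{-1}$ therefore converges geometrically. Uniformly in $\operatorname{Re}\zeta\ge0$,

$$\|\mathcal G\|\le c,\qquad P\mathcal GP=P/w+o(1),\qquad P\mathcal GXP=o(1).$$

Up to $o(1)$, $\zeta+A$ has the law of $\mathcal G^{-1}(I+Y)$, where $Y=\mathcal G(L+XH_1)=YP$. We have

$$(I+Y)^{-1}=I-Y(I+PY)^{-1}P,\qquad I+PY=\frac{\zeta+A_0}w+o(1).$$

By (E3), $\|(\zeta+A)^{-1}\|\le c$ for bounded $\zeta$ in the closed right half-plane. For large $\zeta$ the same bound follows from $\|A\|\le c$.

A Neumann series extends the resolvent bound to $\operatorname{Re}\zeta\ge-1/(2c)$. Integrate $e^{\tau\zeta}(\zeta+A)^{-1}$ around a bounded rectangle that encloses the spectrum of $-A$ and has its right side on this line. This proves the lemma. ∎

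## Appendix F - Diverging Loop Gain and Proof of Theorem 2

Use the scheme of Appendix E and the admissible paths of Appendix D. On $I_j$, put $\mathbf v=\mathbf x-\mathbf x_j$ and $\mathbf u=\mathbf y-\mathbf y_j$. Then

$$\mathbf F=\mathbf F_j-(m-m_j)\mathbf e+A_j\mathbf v+(U^*+TW^*)\Psi_j(\mathbf v,\mathbf u),$$

$$\Psi_j(\mathbf v,\mathbf u)=\phi(\mathbf h_j+U\mathbf v+\mathbf u)-\mathbf r_j-\Phi_jU\mathbf v .$$

We bound the last term uniformly over $\|\mathbf v\|\le d_j$ and $\mathbf u\in\mathsf Y_j\cup\{0\}$. The map $\Psi_j$ fixes zero and is 1-Lipschitz in $\mathbf u$. Its derivative in $\mathbf v$ is $\operatorname{diag}(\boldsymbol\xi)U$, where $|\xi_i|\le1$ and $\|\boldsymbol\xi\|\le cd_j$. For fixed $L>0$ and every unit vector $\mathbf v'$,

$$\|\operatorname{diag}(\boldsymbol\xi)U\mathbf v'\|\le L\|\boldsymbol\xi\|+\|(|U\mathbf v'|-L)_+\|\le cLd_n+\big(\mathbb E(|z|-L)_+^2\big)^{1/2}+o(1).$$

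The last bound is uniform in $\mathbf v'$. After replacing $U$ by $Z$, it follows from Gaussian concentration at speed $N$ and a net with $e^{O(D)}$ points.

Take $L=\varepsilon^{-1/2}$. For fixed $a$ and small $\varepsilon$, the Lipschitz constant in $\mathbf v$ is at most $1/a$. By (D2), the image of $\Psi_j$ then has size at most $cd_j/a$.

Equations (C3), (E1) and (6) now show that, while the trajectory is admissible,

$$\dot{\mathbf v}=-b_N\big(A_j\mathbf v+\mathbf w(t)\big),\qquad \|\mathbf w(t)\|\le cd_j/a .$$

The leak contributes $\mathbf x/b_N=o(1)$ and is included in $\mathbf w$. Lemma E gives

$$\|\mathbf v(t)\|\le ce^{-b_N(t-t_j)/c}\|\mathbf v(t_j)\|+cd_j/a.\tag{F1}$$

Since $b_N\delta\to\infty$, the first term is $o(1)$ at the end of $I_j$. By (E1), the next interval starts with $\|\mathbf v\|\le c_1d_{j+1}/a$, where $c_1$ does not depend on $j$. The first interval starts with $\mathbf v=0$.

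Thus (F1) gives $\|\mathbf v(t)\|\le c_2d_j/a$ on every interval, with $c_2$ independent of $a$ and $\varepsilon$. Choose $a>2c_2$ and then $\varepsilon$ small. The trajectory remains admissible, and (D3) holds on $[0,\bar t]$.

Let $N\to\infty$ and then $\varepsilon\to0$. Equations (D3) and (E1), with Appendix C, prove parts (i) and (ii).

For part (iii), equations (C2), (C4), (D3) and (E1) give

$$\delta\hat{\mathbf r}(t)=-K\mathbf p_j+O(d_n)\qquad(t\in I_j).$$

By (C1), the left side of (9) is therefore asymptotic to $N^{-1}\operatorname{Tr}(\Omega T^2)\langle p(t),p(s)\rangle$. On the balanced solution, $r=me-\sqrt\mu\,\mathcal Wp+p$, and the three terms lie in mutually orthogonal subspaces. Hence

$$C(t,s)=m(t)m(s)+(1+\mu)\langle p(t),p(s)\rangle,$$

which proves (9). ∎

## Appendix G - Loss of Balance

### G1 - Proof of Theorem 3

We first prove a mean-field statement. For each $\Delta_2>\Delta_*$ there is $\eta>0$ such that no continuous path $(x,y,m)$ starting at $h=0$ reaches $\Delta=\Delta_2$ while keeping $\|F\|\le\eta$.

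Consider two states with $\|F\|\le\eta\le1$ and $\Delta\le\Delta_2$, and mark the second by a tilde. Taking inner products in (7) gives

$$\langle r,\tilde r\rangle=m\tilde m+(1+\mu)\langle p,\tilde p\rangle+O(\eta),\tag{G1}$$

$$\langle h,\tilde h\rangle=\langle y,\tilde y\rangle+\frac{m\tilde m+\mu\langle r,\tilde r\rangle}{(1+\mu)\chi\tilde\chi}+O(\eta).\tag{G2}$$

Suppose the path reaches $\Delta_2$, and let $h$ be its value at the first such time. For a small fixed $d>0$, continuity supplies an earlier state with $\|h-\tilde h\|=d$. Set

$$z=\frac h{\sqrt\Delta},\qquad \psi(u)=\frac{\phi(\sqrt\Delta\,u)}{\chi\sqrt\Delta},\qquad \rho=\frac\mu{1+\mu},$$

define $\tilde z,\tilde\psi$ likewise, and put $\gamma=\langle z,\tilde z\rangle$. Apply (G2) to all pairs among the two states, and drop the nonnegative squares coming from $y$ and $m$. This gives

$$2(1-\gamma)=\|z-\tilde z\|^2\ge\rho\,\|\psi(z)-\tilde\psi(\tilde z)\|^2-c\eta.$$

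Let $z_u$ be a standard Gaussian having correlation $u$ with $z$. Gaussian interpolation gives

$$\|\psi(z)-\tilde\psi(\tilde z)\|^2=\|\psi(z)-\tilde\psi(z)\|^2+2\int_\gamma^1\mathbb E\big[\psi'(z)\tilde\psi'(z_u)\big]du .$$

At $(\tilde\Delta,u)=(\Delta_2,1)$ the integrand equals $1+\nu/\chi^2$. This exceeds $1/\rho$ because $\Delta_2>\Delta_*$. For sufficiently small $d$, the integrand is therefore at least $(1+\theta)/\rho$ for some $\theta>0$. Consequently

$$2\theta(1-\gamma)+\rho\,\|\psi(z)-\tilde\psi(z)\|^2\le c\eta.\tag{G3}$$

The left side is continuous in $(\tilde\Delta,\gamma)$. It vanishes only at $(\Delta_2,1)$, because $\tilde\psi'(0)=1/\chi(\tilde\Delta)$ determines $\tilde\Delta$. The condition $\|h-\tilde h\|=d$ confines $(\tilde\Delta,\gamma)$ to a compact set that excludes this point. Thus (G3) is impossible for small $\eta$, which proves the mean-field statement.

Now take $\Delta_2=(\Delta_*+\Delta_1)/2$. For each fixed $b$, the solution of (8) either stays below $\Delta_2$ on $[0,\bar t]$ or has $\|F\|>\eta$ somewhere on that interval. Proposition 1 gives Theorem 3 with $\eta/2$. ∎

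### G2 - Proof of Corollary 4

Put $\Xi(\Delta)=(1+\mu)\chi^2\Delta-\mu Q$. By Lemma A, $\Xi'=\chi\lambda(\Delta,\Delta)>0$ below $\Delta_*$. Thus $\Xi$ increases from $0$ to $m_*^2$ on $[0,\Delta_*]$. At equal times, (G2) reads

$$\Xi(\Delta)=m^2+(1+\mu)\chi^2\|y\|^2+O(\eta).\tag{G4}$$

*Part (i).* The balanced solution satisfies (G4) without error, and $\|y\|^2\le g^2Q_*$. If $t_*$ were finite, taking $\Delta\to\Delta_*$ along a sequence of times would contradict the hypothesis.

*Parts (ii) and (iii).* By Proposition 1, failure follows if $\inf_{b>0}\sup_{t\le\bar t}\|F\|>0$ for some $\bar t$. Suppose instead that this infimum vanishes for every $\bar t$. For fixed $\bar t$, take a sequence of gains along which $\sup_{t\le\bar t}\|F\|\to0$.

The mean-field statement in G1 gives $\Delta\le\Delta_*+o(1)$ uniformly on $[0,\bar t]$. Equation (G4) then gives $m^2\le m_*^2$ there. Since $\bar t$ is arbitrary, this proves (ii).

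The projection of $p$ on $\mathcal Y$ is $\chi y$. Hence (G1) gives, for uniformly bounded functions $f$ on $[0,\bar t]$,

$$\Big\|\int fr\Big\|^2\ge\Big(\int fm\Big)^2+(1+\mu)\Big\|\int f\chi y\Big\|^2-o(1).$$

Also $y=g\mathcal J\mathcal Er$, where $(\mathcal Ef)(t)=\int_0^te^{-(t-s)}f(s)\,ds$. Alternate these two relations, keeping the second term of the inequality $k$ times and then the first term. Since $m\ge0$ and $\chi\ge\chi_*-o(1)$, we obtain

$$\|y(t)\|\ge g\big(g\sqrt{1+\mu}\,\chi_*\big)^k\int_0^te^{-(t-s)}\frac{(t-s)^k}{k!}\,m(s)\,ds-o(1).$$

Take $t=\bar t=k$. For large $k$, Stirling's formula bounds the integral below by $1/(c\sqrt k)$. If $g\sqrt{1+\mu}\,\chi_*>1$, a sufficiently large fixed $k$ contradicts $\|y\|^2\le\Delta_*+o(1)$. Thus balance fails.

If balance persists, the same estimate holds for the balanced solution with no error and with $\chi_*$ replaced by $\chi(\sup_t\Delta(t))$. This proves the last assertion. ∎
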